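# Globally Stable Distance Graphs with 3N−5 Edges for Large Compact Proteins

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical graphs built from secondary structure motifs distinguish generic $N$-residue proteins with fewer than $3N$ edges. We ask whether the same budget permits stability, so that nearly equal features force nearly equal structures. We study compact conformations, whose residues are at least one unit apart and lie in a cube of side $O(N^{1/3})$. Every sufficiently large compact conformation $X$ has a bounded-degree graph with $3N-5$ edges such that, for **every** conformation $Y$, the root-mean-square change in edge lengths is within a constant factor of the RMSD between $X$ and $Y$. The constant does not depend on $N$, and no smaller number of edges suffices. Any graph with this property and fewer than $3N$ edges must be multiscale: its edge lengths span a ratio of $N^{\Omega(1)}$. In contrast, differentiable invariant local features on the motif hierarchy have distortion $\Omega(\sqrt{N/s})$ at every such $X$, where $s$ is the largest motif size.

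## 1 Introduction

A graph neural network (GNN) sees a protein through the features of a graph, and its cost grows with the number of edges. Wang et al. [1] reduce this cost with the secondary structure-based hierarchical graph (SSHG). They place a spherical convex hull (SCHull) graph [2] on each motif and another on the motif centers. They prove that the result has fewer than $3N$ edges and that a maximally expressive two-stage GNN on it distinguishes generic structures.

Distinguishability does not say how far apart the features of different structures are. Near the count $3N$, this is a serious concern. A conformation has $3N-6$ degrees of freedom, so a graph with fewer than $3N$ edges has at most five redundant lengths. A residue located by three distances can be reflected through the plane of its neighbors without changing them. It may seem that five spare measurements cannot robustly exclude such reflections at $N$ different places. We show that one spare measurement is enough.

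### 1.1 Our Contributions

All results concern compact conformations with labeled residues and large $N$. Structures are compared up to isometries, including reflections. The graph is chosen for $X$ and held fixed as $Y$ varies.

- **A globally stable graph with $3N-5$ edges.** We construct a bounded-degree graph whose edge lengths measure the distance from $X$ to any $Y$ within a factor independent of $N$. We assume neither genericity of $X$ nor closeness of $Y$ (Theorem 3.6).
- **A lower bound on edges and scales.** No graph with $3N-6$ or fewer edges is stable. With $3N-6+k$ edges and a fixed stability constant, the longest edge must be at least $c(N/k)^c$ times the shortest (Theorem 4.1).
- **A lower bound for the motif hierarchy.** Differentiable invariant local features on SSHG have distortion $\Omega(\sqrt{N/s})$, however they are weighted (Theorem 4.2).

### 1.2 Related Works

**Exact Reconstruction.** The guarantees in [1, 2, 3] concern exact equality of features. Hendrickson [4] showed that generic global rigidity needs at least $3N-5$ edges for $N\ge5$. Kelly and Micheletti [5] attain this count on prescribed generic points. Theirs is the closest earlier construction, but it gives no stability constant independent of $N$.

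**Quantitative Rigidity.** Lew, Nevo, Peled and Raz [6] construct rigidity expanders in $\mathbb R^3$ with $3.5N$ edges, on positions of their choosing. Spectral sparsification [7] applies to prescribed positions and retains $(3+\varepsilon)N$ weighted edges. Both control only infinitesimal displacements. Noise bounds are known for random geometric graphs [8], which have at least order $N\log N$ edges, and for lateration graphs [9], which have at least $4N-10$. Bi-Lipschitz models for unlabeled clouds [10] use all pairs of points. We know of no earlier global, size-independent bound from fewer than $3N$ distances.

**Techniques.** Empty intersections of circles are used to discard reflections in sensor localization [11]. Our gate identity is in the spirit of Connelly's stress energies [12]. Error suppression along expanders comes from fault-tolerant computation [13], and arithmetic with cross-ratios goes back to von Staudt. Theorem 4.1 combines a relative of Hendrickson's topological argument with a Saint-Venant decay estimate [14]. Theorem 4.2 adapts the circle-packing method of Spielman and Teng [15].

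### 1.3 Organization

Section 2 fixes definitions. Section 3 builds the graph, and Section 4 states the lower bounds. Proofs are in the appendices.

## 2 Background

**Compact Conformations.** We call $X=(x_1,\dots,x_N)\in(\mathbb R^3)^N$ *$\kappa$-compact* if its points are at least $1$ apart and lie in a cube of side $\kappa N^{1/3}$. We rescale this cube to $[0,1]^3$. Positive constants $c,C$ may depend on $\kappa$, but not on $N$ or $X$. All vector norms are Euclidean.

By a volume count, a box of volume $v$ with sides at least $N^{-1/3}$ holds at most $CNv$ points. In particular, for fixed $\eta$ and large $N$, at most $C\eta N$ points lie within $\eta$ of a plane. Applying this to zero sets of affine functions gives, for every matrix $A$ and vector $b$,
$$\|(Ax_i+b)_i\|\ge c\sqrt N\,(\|A\|+|b|).\tag{1}$$

**Stability.** Let $\operatorname{dist}(X,Y)=\min_{g\in \mathrm E(3)}\|gX-Y\|$, which is $\sqrt N$ times the RMSD. Let $d_G$ be the vector of edge lengths. A graph $G$ is *$K$-stable at $X$* if
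$$K^{-1}\operatorname{dist}(X,Y)\le\|d_G(Y)-d_G(X)\|\le K\operatorname{dist}(X,Y)\quad\text{for all }Y\in(\mathbb R^3)^N.$$
We write $u=Y-X$ and $e=d_G(Y)-d_G(X)$.

**Linearization.** Let $J$ be the Jacobian of $d_G$ at $X$. On an edge $ij$ of length $\ell$,
$$|e_{ij}-(Ju)_{ij}|\le\min\{2|u_i-u_j|,\ |u_i-u_j|^2/(2\ell)\}.\tag{2}$$
For $\ell\ge c$, this is at most $C(\chi(|u_i|)+\chi(|u_j|))$, where $\chi(t)=\min(t,t^2)$.

The *trivial motions* $(Ax_i+b)_i$, with $A$ skew, form a six-dimensional space $T$. Write $u^\perp$ for the component of $u$ orthogonal to $T$. Then
$$\operatorname{dist}(X,X+u)\ge\|u^\perp\|-C\|u\|^2/\sqrt N.\tag{3}$$
Indeed, an optimal $g$ has $\|gX-X\|\le2\|u\|$. By (1), its linear part $O$ satisfies $\|O-I\|\le C\|u\|/\sqrt N$. The symmetric part of $O-I$ is $-\frac12(O-I)^\top(O-I)$, so $gX-X$ is within $C\|u\|^2/\sqrt N$ of $T$.

**Tripod Graphs.** A *tripod graph* starts from a triangle and joins each later vertex to three earlier vertices, its *feet*. On $n$ vertices it has $3n-6$ edges. The *volume* of a tripod is the absolute determinant of its three edge vectors. We write $x_z^*$ for the reflection of $x_z$ through the plane of its feet.

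**Expanders.** We use the Margulis–Gabber–Galil theorem [16, Theorem 8.2]. For every $m$, there are permutations $\sigma_1,\dots,\sigma_4$ of $(\mathbb Z/m)^2$ such that every mean-zero function $f$ satisfies
$$\sum_i\|f-f\circ\sigma_i\|^2\ge(8-5\sqrt2)\|f\|^2.\tag{4}$$
Adding pendant vertices gives, for every large $M$, a bounded-degree graph $H$ on $M$ vertices with
$$\sum_v|f_v-\bar f|^2\le C\sum_{vw\in H}|f_v-f_w|^2,\tag{5}$$
where $\bar f$ is the mean and $C$ is absolute.

## 3 A Multiscale Graph with 3N−5 Edges

A new tripod uses no redundant edge, yet it imposes inequalities on its feet, because three spheres must meet. We use these inequalities to exclude reflections. Each such test introduces a possible reflection of its own, so we arrange the tests in a tree. The only redundant edge is placed at the root.

### 3.1 Interior Points

Let $j_*=\lfloor\frac14\log_2N\rfloor$ and $\theta=1/600$, and fix a small $b_0=b_0(\kappa)$. Let $X'\subseteq X$. A point of $X'$ is *$(j,L)$-interior* if its dyadic cube of side $2^{-j}$ has two properties:

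- The point is at least $b_0 2^{-j}$ from the boundary.
- Every dyadic subcube of side $2^{-j-L}$ holds at least $\theta N8^{-j-L}$ points of $X'$.

Generation $j$ is *good* if at most $N/100$ points of $X'$ fail to be $(j,L)$-interior.

**Lemma 3.1.** For every $L$ and $X'$, all but at most $C(\kappa,L)$ generations $j\le j_*-L$ are good.

### 3.2 Core, Probes and Anchors

Let $p_a=(a,a^2,a^3)$ for $a=1,\dots,6$. No four of these points are coplanar. A *block* consists of six vertices, one of each *color* $a$.

**Lemma 3.2.** There are absolute constants $c,C,\rho_0$ with the following property. For every $M_0\ge1$, there is a tripod graph of degree at most $C$ whose vertices form between $cM_0$ and $M_0$ blocks. Whenever each vertex of color $a$ lies within $\rho_0$ of $p_a$, this graph satisfies $\|u^\perp\|\le C\|Ju\|$ for all $u$.

**Core.** Fix a small absolute $\varepsilon$ with $\rho=\varepsilon/10\le\rho_0$. The *sites* are the 24 points $p_a$ and $p_a+\varepsilon v$, where $v$ is a standard basis vector.

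Apply Lemma 3.1 to $X$ with a large absolute $L$. This gives a cube $Q_0$ of bounded generation that holds at most $N/1000$ points and contains a scaled copy of the sites. In the units of this copy, called *site units*, each site is at least $2$ from the boundary and has at least $c_1N$ points within distance $\rho$. On some of these points we place the graph of Lemma 3.2, with $M=\Theta(N)$ blocks. This is the *core*.

**Probes.** Let $a$ be a core vertex, and let $b$ be a vertex at least one site unit away. Choose a vertex $a'$ in the block of $a$ that is at least $c$ site units from the line $x_ax_b$. A *probe* for $(a,b)$ is a new vertex $z$ with feet $a,b,a'$. We take it within $\rho$ of one of the three sites offset from the site of $a$, using the coordinate direction most transverse to the plane of the feet.

In site units, its height over that plane is at least $\varepsilon/3$, and $|x_z-x_a|\le2\varepsilon$. By the triangle inequality, every $Y$ satisfies
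$$\big||y_a-y_b|-|x_a-x_b|\big|\le4\varepsilon+|e_{za}|+|e_{zb}|.\tag{6}$$

Take a graph $H$ satisfying (5) on the blocks. For each $vw\in H$, add a probe for every pair of differently colored vertices in $v\cup w$. Choose $M/N$ small enough that at most half the points near each site have been used.

**Anchors.** From now on, $X'=X\setminus Q_0$. Let $c_2=\min(c_1/4,1/2000)$. In each cube of generation $j_*$ holding $n$ points of $X'$, select $\lceil c_2n\rceil$ of them as *anchors*. There are at most $2c_2N$ anchors.

To *attach* a point to a block, take the tetrahedron of colors $1,\dots,4$ and use as feet the face whose plane is farthest from the point. Attach each anchor to a block, and add a probe between the remaining vertex of the tetrahedron and the anchor. Here and below, blocks are used evenly, so each is used a bounded number of times.

**Lemma 3.3 (Reflection test).** Suppose that $z$ has a tripod of volume at least $\gamma$, and that $zv$ and $va$ are edges with
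$$\big||x_z^*-x_v|-|x_z-x_v|\big|\ge2|x_v-x_a|+\gamma.$$
Let $E$ be the sum of $|u|$ over $a$ and the feet of $z$, plus the sum of $|e|$ over the five edges involved. Then $|u_z|\le C(\gamma)E$ for every $Y$.

**Proposition 3.4.** Every $Y$ can be moved by an isometry so that $u$, restricted to the core and anchors, has norm at most $C\|e\|$.

### 3.3 A Tree of Gates

A *gate* consists of a *head* $z$ and two *arms* $b,c$, which are the children of the head. Arrange gates in a rooted tree in which each gate has zero or four child gates. Each arm of a nonterminal gate takes two heads of child gates as its children. Each arm of a terminal gate has two children outside the tree. The root head has one additional outside neighbor.

Join every tree vertex to its children, and join the root head to its outside neighbor. Call these edges *long*. Every tree vertex meets three long edges, and we require
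$$|\det(\text{their three edge vectors})|\ge\eta.\tag{7}$$

Give each gate a radius $r$. Along paths toward the root, radii never increase and at least halve every three steps. Put $n_{zb}=(x_z-x_b)/|x_z-x_b|$, and let $\nu$ be a unit normal to $n_{zb}$ and $n_{zc}$. For a large constant $\Lambda$, define
$$w_b=rn_{zb},\qquad w_c=rn_{zc},\qquad w_z=r\nu-\Lambda r(n_{zb}+n_{zc}).$$
Each tree vertex $v$ will be joined to an anchor near $x_v-w_v$. The idealized errors on these short edges and on the long edges are
$$\alpha_v=|w_v+u_v|-|w_v|,\qquad \beta_{vv'}=\langle n_{vv'},u_v-u_{v'}\rangle.$$
When they vanish, the gate satisfies
$$|u_z+r\nu|^2+\Lambda(|u_b|^2+|u_c|^2)=r^2.$$
Thus the arms can barely move, whatever happens below them. They in turn confine the four heads beneath them.

**Lemma 3.5.** There are $\Lambda>1$ and $C_*$, depending only on $\eta$, such that every displacement $u$ of the tree vertices, extended by zero outside the tree, satisfies $\|u\|\le C_*(\|\alpha\|+\|\beta\|)$.

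### 3.4 The Complete Construction

We use about $0.97N$ residues as tree vertices. A residue that is not a core vertex, anchor or tree vertex is a *leaf*. Probes are leaves and already have feet. Every other leaf is attached to a block. Each leaf then becomes a child of a terminal arm, which tests its reflection. All remaining outside neighbors are core vertices.

The feet of a tree vertex are its two children and its anchor. The result is a tripod graph plus the one edge at the root. Appendix A.5 shows that all the choices can be made.

**Theorem 3.6.** For every $\kappa$, there are $K$, $\Delta$ and $N_0$ such that every $\kappa$-compact conformation $X$ with $N\ge N_0$ has a graph with exactly $3N-5$ edges and maximum degree at most $\Delta$ that is $K$-stable at $X$.

**Remark 3.7.** Perturb the edge lengths by arbitrary errors of root-mean-square size $t$. By the triangle inequality, every global least-squares fit to the perturbed lengths has RMSD at most $2\sqrt3Kt$ from $X$. There is no restriction on $t$.

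## 4 Lower Bounds for Sparse Protein Graphs

**Edges and Scales.** Both the redundant edge and the widely separated scales in our construction are necessary.

**Theorem 4.1.** For every $\kappa$ and $K$, there are $c>0$ and $N_0$ with the following property. Let $X$ be $\kappa$-compact with $N\ge N_0$, and let $G$ be $K$-stable at $X$ with $3N-6+k$ edges. Then $k\ge1$, and
$$\frac{\text{longest edge length}}{\text{shortest edge length}}\ge c\,(N/k)^c.$$

In particular, a $K$-stable graph with edge lengths in a bounded ratio needs $(3+\Omega(1))N$ edges.

**The Motif Hierarchy.** Partition the residues into $I$ motifs of size at most $s$, and fix a planar triangulation on the motifs. For an edge $f$, let $V_f$ be the four vertices of its two incident faces. Let $\bar z$ be the mean of the motif centers.

A feature map $\Phi=(\Phi_f)_f$ is *hull-local* if each $\Phi_f$ is a vector-valued function of $\bar z$ and the residue positions in the motifs of $V_f$. We require this function to be differentiable at the given conformation and invariant under simultaneous proper rigid motions of its arguments.

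When the coarse hull is triangulated, this class contains the lengths, radii, dihedral angles, relative frames and first-stage motif embeddings of [1], wherever they are invariant and differentiable. It also contains all their reweightings. The case $s=1$ covers SCHull.

**Theorem 4.2.** Let $X$ be $\kappa$-compact with $N$ large, and let $\Phi$ be hull-local. Suppose that, for some $a,b>0$ and all $Y$ near $X$,
$$a\operatorname{dist}(X,Y)\le\|\Phi(Y)-\Phi(X)\|\le b\operatorname{dist}(X,Y).$$
Then $b/a\ge c(\kappa)\sqrt{N/s}$.

## 5 Concluding Remarks

For large compact conformations, the edge budget of [1] permits global stability with one distance per edge, and $3N-5$ is the exact threshold. With motifs of bounded size, hull-local features miss this guarantee by a factor of order at least $\sqrt N$.

Our constants are very large, and the graph does not follow secondary structure. We make no claim about prediction accuracy at realistic protein sizes. Finding moderate constants, and the best exponent in Theorem 4.1 as a function of $K$, remain open.

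## References

[1] S.-H. Wang, Y. Huang, T. Transue, J. Baker, J. Forstater, T. Strohmer, B. Wang. Towards multiscale graph-based protein learning with geometric secondary structural motifs. NeurIPS 2025; arXiv:2602.00862.

[2] S.-H. Wang et al. A theoretically-principled sparse, connected, and rigid graph representation of molecules. ICLR 2025.

[3] Y. Sverdlov, N. Dym. On the expressive power of sparse geometric MPNNs. arXiv:2407.02025.

[4] B. Hendrickson. Conditions for unique graph realizations. SIAM J. Comput. 21, 1992.

[5] S. D. Kelly, A. Micheletti. A class of minimal generically universally rigid frameworks. arXiv:1412.3436.

[6] A. Lew, E. Nevo, Y. Peled, O. E. Raz. Rigidity expander graphs. Combinatorica 45, 2025.

[7] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput. 41, 2012.

[8] A. Javanmard, A. Montanari. Localization from incomplete noisy distance measurements. Found. Comput. Math. 13, 2013.

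[9] E. Arias-Castro, S. Vishwanath. Stability of sequential lateration and of stress minimization in the presence of noise. arXiv preprint, 2023.

[10] Y. Sverdlov, E. Rosen, N. Dym. Toward bilipshiz geometric models. arXiv:2511.11735.

[11] D. Goldenberg et al. Localization in sparse networks using Sweeps. MobiCom 2006.

[12] R. Connelly. Rigidity and energy. Invent. Math. 66, 1982.

[13] N. Pippenger. On networks of noisy gates. FOCS 1985.

[14] R. Toupin. Saint-Venant's principle. Arch. Rational Mech. Anal. 18, 1965.

[15] D. Spielman, S.-H. Teng. Spectral partitioning works: planar graphs and finite element meshes. Linear Algebra Appl. 421, 2007.

[16] S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. Bull. Amer. Math. Soc. 43, 2006.

# Appendices

## A Missing Proofs

### A.1 Proof of Lemma 3.1

On each cube $Q$ of generation $j$, put $\mu_j=|X'\cap Q|/(N\operatorname{vol}Q)$. For $j\le j_*$, these functions form a martingale on $[0,1]^3$ bounded by $C$. Its increments are orthogonal, so
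$$\sum_{j\le j_*-L}\|\mu_{j+L}-\mu_j\|_{L^2}^2\le CL.$$
Cubes with $\mu_j<2\theta$ hold at most $N/300$ points. The boundary layers hold at most $Cb_0N\le N/300$ points.

Any other failing point lies in a cube $Q$ with $\mu_j\ge2\theta$ that has a subcube with $\mu_{j+L}<\theta$. Such a cube contributes at least $\theta^28^{-L}\operatorname{vol}Q$ to the $j$th summand and holds at most $CN\operatorname{vol}Q$ points. Hence these cubes hold more than $N/300$ points for at most $C(\kappa,L)$ values of $j$. ∎

### A.2 Proof of Lemma 3.3

The triangle inequality gives $|u_z|\le C+E$, so we may assume that $E$ is small in terms of $\gamma$. The two intersection points of the three spheres about the feet depend smoothly on the centers and radii, uniformly over tripods of volume at least $\gamma$. Hence $y_z$ is within $CE$ of $x_z$ or of $x_z^*$.

Also, $|u_v|\le2|x_v-x_a|+E$. The second alternative would therefore give $|e_{zv}|\ge\gamma-CE$, which is impossible for small $E$. ∎

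### A.3 Proof of Proposition 3.4

We work in site units. Until the last step, $u$ is restricted to the core, and all constants are absolute and independent of $\varepsilon$. Align $Y$ to minimize $\|u\|$. Then $u$ is orthogonal to the trivial motions of the core.

**Two blocks.** Take two coincident copies of $p_1,\dots,p_6$ and join all differently colored pairs. The first copy is a complete graph, and each vertex of the second is joined to five affinely spanning points of the first. So this framework is infinitesimally rigid and is determined up to isometry by its lengths.

The distance from it to any other placement is at most $C$ times the length error. This holds nearby by infinitesimal rigidity, far away by connectivity, and in between by compactness.

For $vw\in H$, let $E_{vw}$ be the sum of $|e|$ over the edges of its probes. By (6), there is an isometry $g_{vw}$ such that, for all colors $a$,
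$$|y_{v,a}-g_{vw}p_a|+|y_{w,a}-g_{vw}p_a|\le C(\varepsilon+E_{vw}).\tag{8}$$

**A coarse bound.** Let $\bar y_a$ be the mean position of color $a$. By (5) and (8),
$$\sum_{v,a}|y_{v,a}-\bar y_a|^2\le C(\varepsilon^2M+\|e\|^2).$$
Choose $vw$ for which $\sum_a|y_{v,a}-\bar y_a|^2+E_{vw}^2$ is at most its average. Comparing $Y$ with $g_{vw}X$ gives $\|u\|\le C(\varepsilon\sqrt M+\|e\|)$. This suffices if $\|e\|\ge\varepsilon\sqrt M$. We may therefore assume $\|u\|\le C\varepsilon\sqrt M$.

**The nonlinear remainder.** Put $\psi_v=\max_a|u_{v,a}|$ and $f_v=\chi(\psi_v)$. By (8), $|\psi_v-\psi_w|\le C(\varepsilon+E_{vw})$ for $vw\in H$. Since $\chi'(t)\le2\min(t,1)$,
$$|f_v-f_w|\le C\varepsilon(\psi_v+\psi_w)+CE_{vw}.$$
Moreover, $\sqrt M\bar f\le\|u\|^2/\sqrt M\le C\varepsilon\|u\|$. Thus (5) gives $\|f\|\le C\varepsilon\|u\|+C\|e\|$. By Lemma 3.2 and (2),
$$\|u\|\le C(\|e\|+\|f\|)\le C\|e\|+C\varepsilon\|u\|.$$
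A small absolute $\varepsilon$ gives the bound on the core.

**Anchors.** Some barycentric coordinate of a point $x$ in the tetrahedron of a block has absolute value at least $c(1+|x-p_1|)$. So the height $h$ of an attached point over its feet is at least $c(1+|x-p_1|)$. Let $x_a$ be the remaining vertex of the tetrahedron, of height $h'\ge c$. Then
$$\big||x^*-x_a|-|x-x_a|\big|=\frac{4hh'}{|x^*-x_a|+|x-x_a|}\ge c,$$
with $c$ absolute. The anchor's probe lies within $2\varepsilon$ of $x_a$. For small $\varepsilon$, Lemma 3.3 therefore applies with $v$ the probe. Summing its squared conclusion over the anchors finishes the proof. ∎

### A.4 Proof of Lemma 3.5

Here $A$ denotes constants depending only on $\eta$, while $c,C$ may also depend on $\Lambda$. For a gate $g$, let $E_g$ be the sum of $|\alpha|$ over its vertices and of $|\beta|$ over the long edges meeting them. Let $\bar E_g$ be $E_g$ plus the same quantity for the gate above, if there is one. Every vertex $v$ of $g$ satisfies
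$$|u_v|\le2|w_v|+|\alpha_v|\le Cr+E_g.\tag{9}$$

**Confinement.** Suppose $E_g\le r$. Expanding $|w_v+u_v|^2-|w_v|^2$ at the arms and then at the head gives
$$\big|2r\langle n_{zb},u_b\rangle+|u_b|^2\big|\le CrE_g,\tag{10}$$
the same bound for the other arm, and
$$\big|2r\langle\nu,u_z\rangle+|u_z|^2+\Lambda(|u_b|^2+|u_c|^2)\big|\le CrE_g.\tag{11}$$
Since $2r\langle\nu,u_z\rangle+|u_z|^2\ge-r^2$, both arms move by at most $r/\sqrt\Lambda+CE_g$. By (9), this bound also holds when $E_g>r$.

Apply it to $g$ and to the gate above, whose radius is at most $r$. All three long-edge neighbors of $z$ move by at most $r/\sqrt\Lambda+C\bar E_g$. By (7), $|u_z|\le Ar/\sqrt\Lambda+C\bar E_g$. Consequently, if $\bar E_g\le cr$, then all three vertices of $g$ move by at most $Ar/\sqrt\Lambda$.

**A quadratic recursion.** Let $a_g=|u_z|$, and let $S_g$ be the sum of $a_{g'}$ over the child gates $g'$. Suppose $\bar E_g\le cr$. At an arm, use its three long edges as a basis. At the head, use $\nu,n_{zb},n_{zc}$. Then (10) and (11) give
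$$|u_b|\le A|u_b|^2/r+AS_g+CE_g,$$
$$|u_z|\le A|u_z|^2/r+C(|u_b|^2+|u_c|^2)/r+CE_g.$$
Fix $\Lambda$ so large that, by confinement, the first term on each right side is at most half the left side. We obtain
$$|u_b|+|u_c|\le C(S_g+\bar E_g),\qquad a_g\le C_0(S_g^2/r_g+\bar E_g).\tag{12}$$
By (9), these bounds also hold when $\bar E_g>cr$.

**Summation.** Working upward from the terminal gates, define
$$B_g=\tfrac14\sum_{g'}B_{g'}+C_0\bar E_g.$$
Summation over children has operator norm at most $2$, so $\|B\|\le2C_0\|\bar E\|$. Call $g$ *overloaded* if $\sum_{g'}B_{g'}>r_g/(4C_0)$. Then
$$\sum_{g\text{ overloaded}}r_g^2\le C\|\bar E\|^2.$$

If the subtree rooted at $g$ contains no overloaded gate, then (12) and induction give $a_g\le B_g$. Every other gate lies on the path from an overloaded gate $g_0$ to the root. Since the radii decay geometrically, their squares along that path sum to at most $Cr_{g_0}^2$. Using (9) on these paths gives $\|a\|\le C\|\bar E\|$. The first bound in (12) handles the arms, and $\|\bar E\|\le C(\|\alpha\|+\|\beta\|)$. ∎

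### A.5 Proof of Theorem 3.6

The core, anchors and probes are already fixed. All leaf tripods have volume at least a constant determined by that stage. The constant $\eta$ obtained below depends only on that stage and on $\kappa$. It determines $\Lambda$ and $C_*$. We then choose small constants $\delta$ and $r_0$, and finally a large constant $L$.

**Radii.** Let $m$ be the largest integer with $m\equiv1\pmod4$ and $3m\le0.97N$. Take a tree of $m$ gates with depth at most $\frac12\log_2N+1$. Associate to generation $j$ the radius $r=b_02^{-j}/(3\Lambda)$.

By Lemma 3.1, there are $\frac14\log_2N-O(1)$ good generations for $X'$ with $r\le r_0$. Assign each to three consecutive levels, using finer generations toward the root. There are enough generations, and the radii decay as required.

**Tree vertices.** Divide the terminal gates into groups of five, ignoring any remainder. Consider the following sets of tree vertices:

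- each vertex together with its neighbors in the tree;
- the five heads and five first arms of each group.

Place the tree vertices one at a time. Each must be an unused non-anchor point of $X'$ that is interior for its generation. It must also be at least $\eta_0$ from the affine hull of any three or fewer previously placed vertices in a common set.

The last condition excludes boundedly many slabs. For small $\eta_0=\eta_0(\kappa)$, they hold at most $N/100$ points. In total, at most $(0.97+0.001+0.001+0.01+0.01)N<N$ points are excluded, so the placement succeeds. Any four vertices in a common set have absolute determinant at least $\eta_0^3$.

**Leaves.** There are at least $0.048N-O(1)$ groups and at most $0.03N+O(1)$ leaves. Give each leaf its own group. By the determinant bound, at most three of the five first arms lie within $c\eta_0^3$ of the plane of the leaf's feet. Likewise, at most one of the five lines from a head to its first arm passes within $c\eta_0^3$ of the leaf. Make the leaf a child of a first arm that avoids both conditions.

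For any line or plane, every block has a vertex at distance at least $c$ from it. We can therefore fill the remaining outside positions with core vertices, one at a time, so that (7) holds with a constant $\eta$.

**Short edges.** Let $v$ be a tree vertex of generation $j$. Since $|w_v|<3\Lambda r$, the point $x_v-w_v$ lies in the same generation-$j$ cube as $x_v$. For large $L$, its subcube of generation $j+L$ has diameter at most $\delta r$. That subcube holds at least $c_2\theta N8^{-j-L}$ anchors. Join $v$ to a least-used one.

Process the vertices from fine generations to coarse ones. Every earlier user of these anchors lies in the generation-$j$ cube of $v$, which holds at most $CN8^{-j}$ points. So each anchor is used a bounded number of times.

All degrees are now bounded. Order the vertices as core, anchors, leaves, and tree vertices from the bottom up. Every vertex after the first three has three distinct earlier feet. Together with the root edge, this gives $3N-5$ edges.

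**Stability.** Align $Y$ as in Proposition 3.4. A leaf and its arm are both at distance at least $c$ from the plane of the leaf's feet. Reflecting the leaf therefore changes their distance by at least a constant. The arm's short edge has length at most $2r_0$, so Lemma 3.3 applies for small $r_0$. Hence the displacement of all vertices outside the tree has norm at most $C\|e\|$.

For a tree vertex $v$ with anchor $a$, put $w_v'=x_v-x_a$ and $\alpha'_v=|w'_v+u_v|-|w'_v|$. Then $|\alpha'_v|\le|e_{va}|+|u_a|$. The function $w\mapsto|w+u_v|-|w|$ has gradient of norm at most $2|u_v|/|w|$. Since $|w_v|\ge r$ and $|w'_v-w_v|\le\delta r$,
$$|\alpha_v-\alpha'_v|\le4\delta|u_v|.$$
Also, $|u_v|\le2|w'_v|+|\alpha'_v|$, which implies
$$\chi(|u_v|)\le4|w'_v||u_v|+2|\alpha'_v|.$$

Let $\hat u$ equal $u$ on the tree and zero elsewhere. Applying (2) to the long edges shows that the idealized errors of $\hat u$ satisfy
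$$\|\alpha\|+\|\beta\|\le C\|e\|+A(\delta+\Lambda r_0)\|\hat u\|,$$
where $A$ depends only on $\eta$. Choose $\delta$ and $r_0$ so that $C_*A(\delta+\Lambda r_0)\le\frac12$. Lemma 3.5 gives $\|\hat u\|\le C\|e\|$, and hence $\operatorname{dist}(X,Y)\le C\|e\|$.

Conversely, $\|e\|\le\sqrt{2\Delta}\operatorname{dist}(X,Y)$ by the triangle inequality. ∎

### A.6 Proof of Theorem 4.1

Constants here depend on $\kappa$ and $K$. Stability gives $\|J\|\le K$. The three columns of a vertex have total squared norm equal to its degree, so degrees are at most $\Delta=3K^2$. By (3), $J$ is injective on $T^\perp$. Thus $k\ge0$, and $\Omega=(\operatorname{range}J)^\perp$ has dimension $k$. Let $\Pi$ be the orthogonal projection onto $\Omega$, and put $F(u)=d_G(X+u)-d_G(X)$.

Suppose first that $k\ge1$. We may assume $N/k$ is large, since otherwise the claim is trivial for small $c$.

**Choosing an edge.** Let $D$ be the largest integer with $\Delta^D\le\sqrt{N/k}$, and put $\zeta^2=\Delta^{D+2}k/N$. For an edge $f$, let $B_j$ be the set of vertices within graph distance $j$ of an endpoint. Let $E_f$ be the set of edges meeting $B_D$.

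Both $B_D$ and $E_f$ have size at most $\Delta^{D+2}$, and the relation $f'\in E_f$ is symmetric. Since $\operatorname{tr}\Pi=k$, some $f$ satisfies $\sum_{f'\in E_f}\Pi_{f'f'}\le\zeta^2$. Thus $\Pi$ has norm at most $\zeta$ on vectors supported on $E_f$. By (1), projection onto $T$ has norm at most $C\zeta$ on displacements supported on $B_D$.

Let $\lambda$ be the length of $f$, and let $\ell$ be the shortest edge length. Write $u^{(j)}$ for $u$ set to zero on $B_j$. For a small constant $\tau$, define
$$U=\{u\in T^\perp:\ \|u\|<10K\lambda,\ \|u^{(D)}\|<\tau\ell\}.$$

**Shortening the edge past zero.** Consider solutions of
$$F(u)=-t\mathbf 1_f+\omega,\qquad u\in\overline U,\quad\omega\in\Omega,\quad0\le t\le2\lambda.\tag{13}$$
Applying $\Pi$ gives $\omega=\Pi(F(u)-Ju)+t\Pi\mathbf 1_f$. Use the first bound of (2) on $E_f$ and the second elsewhere. This yields
$$\|\omega\|\le C\zeta(\|u\|+t)+C\tau\|u^{(D)}\|.\tag{14}$$
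Stability and (3) give $\|u\|\le2K(t+\|\omega\|)$. For small $\zeta$ and $\tau$, it follows that $\|u\|\le3Kt$ and $\|\omega\|\le t/4$.

At $t=0$, the only solution is $u=0$. At $t=2\lambda$, there is no solution, since $f$ would have negative length.

The map $(\mathrm{Id}-\Pi)F:T^\perp\to\operatorname{range}J$ is continuous and has invertible derivative at $0$. Its Brouwer degree on $U$ over the target $-t(\mathrm{Id}-\Pi)\mathbf 1_f$ is therefore $\pm1$ at $t=0$ and $0$ at $t=2\lambda$. By homotopy invariance, some solution of (13) lies on $\partial U$. Since $\|u\|\le6K\lambda$, this solution has $\|u^{(D)}\|=\tau\ell$.

**Decay.** For this solution, put $m_j=\|u^{(j)}\|^2$. For $0\le j<D$, the vector $F(u^{(j)})$ vanishes on edges inside $B_j$ and equals $\omega$ on edges disjoint from $B_j$. Accounting for the crossing edges gives
$$\|F(u^{(j)})\|^2\le\|\omega\|^2+\Delta(m_j-m_{j+1}).$$
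Since $u\perp T$, the projection of $u^{(j)}$ onto $T$ has norm at most $C\zeta\lambda$. Applying stability and (3) to $X+u^{(j)}$ gives
$$m_j\le C_1\big(m_j-m_{j+1}+\|\omega\|^2+\zeta^2\lambda^2\big),$$
with $C_1>1$. Iterating and using (14),
$$m_D\le C\big((1-1/C_1)^D+\zeta^2\big)\lambda^2+C\tau^2m_D.$$
These constants do not depend on $\tau$, so the last term can be absorbed. Since $m_D=\tau^2\ell^2$, the choices of $D$ and $\zeta$ give $\ell\le C(k/N)^c\lambda$.

**The case $k=0$.** Take any edge $f$, and let $U$ be the ball of radius $10K\lambda$ in $T^\perp$. Now $\omega=0$, so every solution of (13) has $\|u\|\le2Kt\le4K\lambda$. The same degree argument produces a solution on $\partial U$, a contradiction. ∎

### A.7 Proof of Theorem 4.2

Since $b/a\ge1$, we may assume $N/s\ge8$, so that $I\ge8$. Move the origin to $\bar z$. By (3), $a\|u^\perp\|\le\|D\Phi\,u\|\le b\|u\|$ for all $u$.

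**A slowly varying function.** Koebe's theorem represents every finite simple planar graph by disks with disjoint interiors, with adjacent vertices represented by tangent disks. Apply it to the barycentric subdivision of the triangulation. Give the center of each motif's disk a mass equal to the size of that motif.

Normalize a smallest closed disk of mass at least $N/5$ to be the unit disk. The concentric disk of radius $1.4$ is covered by four disks of radius less than $1$, so it has mass less than $4N/5$. Let $\varphi$ equal $1$ on the unit disk, vanish beyond radius $1.4$, and be linear in the radius in between.

Let $o_v$ be the oscillation of $\varphi$ on a packing disk of radius $r_v$. Then $o_v\le5\min(r_v,1)$. If $o_v>0$, that disk contains a disk of radius $\min(r_v,1)$ lying within distance $4$ of the origin. Comparing areas gives $\sum_vo_v^2\le C$.

Let $\varphi_i$ and $\varphi_f$ be the values at the disk centers of a motif $i$ and an edge $f$. Let $t_i$ be the maximum of $o_i+o_F+o_f$ over faces $F\ni i$ and edges $f$ of $F$. Then
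$$|\varphi_i-\varphi_f|\le t_i\quad(i\in V_f),\qquad\sum_it_i^2\le C.\tag{15}$$
The second bound holds because each face is counted at most three times and each edge at most four times.

**A twisting displacement.** Let $z_i$ be the motif centers. Choose a unit vector $\omega$ with $\omega\times\sum_i\varphi_iz_i=0$. For residue $k$ in motif $i$, put $u_k=\varphi_i\,\omega\times x_k$. This displacement leaves $\bar z$ fixed.

Let $q_{f,i}$ be the derivative of $\Phi_f$ when motif $i$ rotates about $\omega$ and all other arguments, including $\bar z$, are held fixed. Invariance gives $\sum_{i\in V_f}q_{f,i}=0$. Hence
$$D\Phi_f\,u=\sum_{i\in V_f}(\varphi_i-\varphi_f)q_{f,i}.$$

To bound $q_{f,i}$, first translate each motif by a fixed unit vector $v$, independently with probability $1/2$. With probability $1/16$, no motif in $V_f$ moves. Conditional on that event, the expected shift of $\bar z$ is at least $1/4$. Therefore
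$$\sum_f|\partial_{\bar z}\Phi_f\,v|^2\le256\,b^2N.$$
Rotating motif $i$ alone is a displacement of norm at most $2\sqrt s$ that shifts $\bar z$ by at most $2/I$. Since $N\le sI$,
$$\sum_{f:\,i\in V_f}|q_{f,i}|^2\le Cb^2(s+N/I^2)\le Cb^2s.$$
Together with (15), this gives $\|D\Phi\,u\|\le Cb\sqrt s$.

**Distance from trivial motions.** Write $u_k^\perp=u_k-\omega'\times x_k-v'$. Then
$$\langle u_k^\perp,x_k\rangle=-\langle v',x_k\rangle,\qquad\langle u_k^\perp,\omega\rangle=-\langle\omega\times\omega',x_k\rangle-\langle v',\omega\rangle.$$
By (1), $|v'|+|\omega\times\omega'|\le C\|u^\perp\|/\sqrt N$. With $\mu=\langle\omega,\omega'\rangle$, the displacement $(\varphi_i-\mu)\,\omega\times x_k$ therefore has norm at most $C\|u^\perp\|$.

At least $N/5$ residues have $\varphi_i=1$, and at least $N/5$ have $\varphi_i=0$. On one of these two sets, $|\varphi_i-\mu|\ge1/2$. All but $N/10$ residues satisfy $|\omega\times x_k|\ge c$. Thus $\|u^\perp\|\ge c\sqrt N$, and $a\sqrt N\le Cb\sqrt s$. ∎

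## B Construction of the Core

We prove Lemma 3.2. First place every vertex of color $a$ exactly at $p_a$.

**Coordinates.** For a trivial velocity field $\xi(x)=Ax+v$, put
$$\xi(a,b)=\langle\xi(p_a),p_a-p_b\rangle=\langle\xi(p_b),p_a-p_b\rangle.$$
This identifies trivial fields with alternating bilinear forms on $\mathbb R^4$, evaluated at the vectors $(p_a,1)$. The six values on the pairs from any four colors are coordinates for $\xi$. Let $[abcd]$ denote the determinant of four lifted points. It is nonzero for distinct colors.

**Mixing.** Choose four colors $a,b,c,d$, and an existing *source* block for each of their six pairs. Create a block $w$ as follows.

1. The feet of $w_a$ are the vertices of colors $b,c,d$ in the sources of $ab,ac,ad$, respectively.
2. The feet of $w_b$ are $w_a$ and the vertices of colors $c,d$ in the sources of $bc,bd$.
3. The feet of $w_c$ are $w_a$, $w_b$ and the vertex of color $d$ in the source of $cd$.
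4. The other three vertices have feet $w_a,w_b,w_c$.

The initial block is a triangle with three tripods on it. Every block is infinitesimally rigid by its twelve internal edges.

Given $u$, let $\xi_w$ be the trivial field that best fits $u$ on $w$. The fitting error is at most a constant times the norm of $Ju$ on the internal edges. The six external edges then show that each coordinate of $\xi_w$ equals the corresponding coordinate of its source, up to a *local error*. By this we mean a term bounded by a constant times the norm of $Ju$ on the edges within and between the blocks involved.

**Averaging.** Consider two blocks with fields $\xi$ and $\xi'$. Fix a pair $ab$ from $\{1,2,3,4\}$, with complementary pair $cd$. The following identities hold up to local errors.

Mix on $a,b,c,d$, taking $ab$ from $\xi$ and the other pairs from $\xi'$. The resulting field differs from $\xi'$ by a multiple of the form $[\,\cdot\,\cdot\,cd]$.

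Let $(i,j,k)$ be an ordering of $\{b,5,6\}$. Mix on $a,i,k,d$, taking $ai$ from the last block and the rest from $\xi'$. Then mix on $a,j,c,d$, taking $aj$ from the last block and the rest from $\xi'$. The difference from $\xi'$ becomes a multiple of $[\,\cdot\,\cdot\,kd]$, and then again a multiple of $[\,\cdot\,\cdot\,cd]$. Over these two steps it is multiplied by
$$t_{ab}=\frac{[aicd]\,[ajkd]}{[aikd]\,[ajcd]}.$$

The Plücker relation states that
$$[aicd][ajkd]+[ajcd][akid]+[akcd][aijd]=0.$$
All three terms are nonzero. Choose the ordering so that the middle term is largest in absolute value. Then $0<t_{ab}<1$.

Do this for all six pairs, and collect the results by one more mixing on $1,2,3,4$. The resulting *average* block has coordinates $t_{ab}\xi(a,b)+(1-t_{ab})\xi'(a,b)$.

**Contraction.** Suppose blocks are indexed by $(\mathbb Z/m)^2$. A *sweep* has four rounds. Round $i$ creates, at each index $v$, the average of the current blocks at $v$ and $\sigma_i(v)$. On one coordinate, and without errors, it acts by
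$$f_i=tf_{i-1}+(1-t)f_{i-1}\circ\sigma_i.$$
Put $\delta_i=\|f_{i-1}-f_{i-1}\circ\sigma_i\|$. Then
$$\|f_4\|^2=\|f_0\|^2-t(1-t)\sum_i\delta_i^2,\qquad\|f_0-f_0\circ\sigma_i\|\le2\sum_j\delta_j.$$
By (4), a sweep contracts mean-zero functions by an absolute factor less than $1$. It also preserves constants and means. A fixed number of sweeps therefore gives an operator $S$ that contracts mean-zero functions by $1/4$, for each of the six coordinates.

**Growth.** Level $0$ is the initial block. To form level $l$, make four copies of each output block of level $l-1$, by mixing with a single source. Index the copies by $(\mathbb Z/2^l)^2$ and apply the sweeps. Stop at level $h$.

Every block is a source a bounded number of times, so degrees are bounded. The number of blocks is $\Theta(4^h)$, so $h$ can be chosen to meet the size requirement.

Fix a coordinate, and let $f_l$ list its values on the output blocks of level $l$. Then
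$$f_l=SUf_{l-1}+q_l,\qquad\sum_l\|q_l\|^2\le C\|Ju\|^2,$$
where $U$ repeats each entry four times and has norm $2$. Write $f_l=\mu_l\mathbf 1+f_l^\circ$, with $f_l^\circ$ of mean zero. We have $f_0^\circ=0$ and
$$\|f_l^\circ\|\le\tfrac12\|f_{l-1}^\circ\|+\|q_l\|,\qquad|\mu_l-\mu_{l-1}|\le2^{-l}\|q_l\|.$$
Consequently $\|f_l-\mu_h\mathbf 1\|\le\sum_j2^{-|j-l|}\|q_j\|$. Young's convolution inequality gives
$$\sum_l\|f_l-\mu_h\mathbf 1\|^2\le C\|Ju\|^2.$$

Subtract from $u$ the trivial field whose six coordinates are the corresponding values $\mu_h$. The displacement on all output blocks now has norm at most $C\|Ju\|$. Every other block arises from output blocks by boundedly many mixings, with bounded overlap. Hence $\|u^\perp\|\le C\|Ju\|$.

**Perturbation.** If the graph has $n$ vertices, then $J$ has $3n-6$ rows, and we have shown that all $3n-6$ singular values are at least an absolute $c$. Moving each vertex by at most $\rho_0$ changes $J$ by at most $C\rho_0$ in operator norm. For small $\rho_0$, these singular values remain at least $c/2$. The kernel is still six-dimensional, so it consists of the trivial motions of the new placement. ∎
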